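# Length bounds for the min-mode projected dynamics on analytic landscapes with a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative minimization formulation for saddle search leads to a flow that descends the potential orthogonally to the min-mode of the Hessian. We ask how far this flow can travel. For an analytic potential on a compact set in any finite dimension, we prove that every trajectory along which the two lowest eigenvalues differ by at least $\gamma$ has length at most $C\gamma^{-6}$, with $C$ independent of the trajectory. For polynomials on a ball, the rescaled constant depends only on the dimension and the degree. Under the same gap condition, the explicit scheme with a small fixed step and iterates in a fixed ball reduces the projected force to $\varepsilon$ in $O(1/\varepsilon)$ steps. Polynomial examples show that the exponent cannot be below $1/2$, and that a bounded trajectory can circle forever when the gap is positive but tends to zero.

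*Keywords:* Energy landscape, Min-mode, Iterative minimization, Gradient extremal, Trajectory length

## 1. Introduction

Transitions between metastable states are often pictured as motions along the valleys of a potential energy surface $V$. Eigenvector-following methods turn this picture into algorithms. They climb along the min-mode $v$, the lowest eigenvector of the Hessian, and relax in the other directions.

Gao, Leng and Zhou [1] study such methods through the iterative minimization formulation (IMF). In comparing it with the string method [1, Appendix A.3], they restrict the IMF subproblem to the hyperplane orthogonal to $v$ and arrive at

$$\dot x=-(I-v(x)\otimes v(x))\nabla V(x).\tag{1}$$

We call (1) the *projected dynamics*. It is the relaxation part of eigenvector-following, and the borderline case $\alpha+\beta=1$ of the gentlest ascent dynamics in [1]. Its equilibria form the *valley*, where the gradient is parallel to the min-mode, and [1] identifies this as the limiting set. Our question is quantitative: is there a bound, valid for all initial states, on the distance traveled on the way to the valley?

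For gradient flows of analytic functions on compact sets, the answer is yes, by work of Łojasiewicz [2] and Kurdyka [3]. D'Acunto and Kurdyka [4] give bounds for polynomials in terms of the degree and dimension, and Josz [5] treats the discrete gradient method. These results do not apply to (1). The potential generally varies along the valley, so no Łojasiewicz inequality controls it by the projected force. Indeed, (1) is a horizontal gradient flow for the field of hyperplanes $v^\perp$. Dinh, Kurdyka and Orro [6] showed that horizontal gradient trajectories of polynomials can have infinite length and accumulate on closed curves. Their positive results concern generic polynomials.

Discrete versions of (1) appear in statistics as subspace constrained mean shift [7]. Zhang and Chen [8] prove local linear convergence under conditions on the curvature and third derivatives. Qiao and Polonik [9] and Qiao [10] examine which ridge points the iteration finds. We know of no earlier length bound for (1) that allows arbitrary initial states and degenerate valleys.

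The contribution of this paper is such a bound for analytic potentials on compact sets. The only assumption on the trajectory is a gap between the two lowest eigenvalues, and the bound is polynomial in the inverse gap. The proof follows the trajectory in the plane with coordinates $V$ and $|\nabla V|^2/2$. There the valley has slope equal to the lowest eigenvalue, while the trajectory has slope at least the second. The function $|\nabla V|^2$ is classical in the description of valleys as gradient extremals [11], and Levitt and Ortner [12] use it as a Lyapunov function for saddle search in index-1 regions.

Section 2 proves the length bound and Section 3 applies it to computational cost. Section 4 gives the examples and Section 5 is a summary. Appendix A treats convergence in Hilbert spaces.

## 2. Projected dynamics

### 2.1. The problem

Let $V$ be $C^3$ near a compact set $K\subset\mathbb R^d$, $d\ge2$. We call $V$ *tame on $K$* if $V$ and $K$ are definable in an o-minimal expansion of the real field [13]. Polynomials on balls are tame. The case of a function analytic near an arbitrary compact set is also covered, after enlarging that set to a finite union of closed balls [14].

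Write $g=\nabla V$ and $H=\nabla^2V$, and let $\lambda\le\lambda_2$ be the two lowest eigenvalues of $H$. Where $\lambda<\lambda_2$, put

$$w=g-\langle g,v\rangle v,$$

so that (1) reads $\dot x=-w(x)$. A trajectory *has gap $\gamma$* if $\lambda_2-\lambda\ge\gamma>0$ along it. Eigenvalues may cross elsewhere in $K$.

### 2.2. Length of trajectories

**Theorem 1.** *Suppose that $V$ is tame on $K$.*

1. *There is a constant $C=C(V,K)$ such that every trajectory of (1) in $K$ with gap $\gamma$ has length at most $C\gamma^{-6}$.*
2. *If $V$ is a polynomial of degree at most $m$, $K$ is a ball of radius $R$, and $\Lambda=\max_K\|H\|$, then this length is at most*
$$C(d,m)\,R\,(\Lambda/\gamma)^6.$$
3. *Every trajectory that stays in $K$ with gap $\gamma$ for all $t\ge0$ converges to a single point of the valley.*

For $V(y,z)=f(y)-Az^2/2$ with $A$ large, (1) is the gradient flow of $f$. Thus Theorem 1 contains the existence of uniform length bounds for gradient flows. For the same reason, it fails for general $C^\infty$ potentials.

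We first collect some calculations. Translations, dilations and multiplication of $V$ by a positive constant preserve the trajectories up to scale and parametrization. We may therefore assume

$$K\subset\{|x|\le1\},\qquad \|H\|\le1,\quad\|\nabla^3V\|\le1\ \text{ on }K.\tag{2}$$

For polynomials on the unit ball, $\max\|\nabla^3V\|\le C(d,m)\max\|H\|$ by equivalence of norms. In part 2 the normalized gap is thus at least $c(d,m)\gamma/\Lambda$.

Define the continuous functions

$$G=\tfrac12|g|^2,\qquad \rho=|\nabla G-\lambda\nabla V|=|(H-\lambda)g|.$$

Along every absolutely continuous curve in $K$,

$$|dG-\lambda\,dV|\le\rho\,|dx|,\qquad |d\lambda|\le|dx|.\tag{3}$$

Where the gap is at least $\gamma$, the identity $(H-\lambda)g=(H-\lambda)w$ gives

$$\gamma|w|\le\rho\le2|w|.\tag{4}$$

Along (1),

$$\dot V=-|w|^2,\qquad \dot G=-\langle Hw,w\rangle.\tag{5}$$

Since $w\perp v$, a nonstationary trajectory satisfies $\lambda_2\le dG/dV\le1$.

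### 2.3. Two secant estimates

We use the following facts from [13, Chapters 3, 6 and 7].

- Definable sets have finite cylindrical cell decompositions.
- Definable families of nonempty sets have definable selections.
- A definable function of one variable is piecewise $C^1$ and monotone.

The numbers of cells and pieces are bounded in every definable family. In particular, a definable family of curves in a bounded set has bounded lengths.

Below, $N\ge1$ denotes a sufficiently large constant obtained from these facts. It depends only on $V$ and $K$, because all other data enter as parameters of definable families. For polynomials on the unit ball satisfying (2), the coefficients are further parameters, so $N=N(d,m)$.

The first lemma adapts the device of minimizing the gradient on each level set [3,4].

**Lemma 1.** *Fix $s_0,u_0\in\mathbb R$ and $\eta>0$. Put*

$$q(x)=\frac{G(x)-u_0}{V(x)-s_0},\qquad Y=\{x\in K:\ V(x)\ne s_0,\ |q(x)|\le2,\ |q(x)-\lambda(x)|\ge\eta\}.$$

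*For $s\in V(Y)$, let $\mu(s)=\min\{\rho(x):x\in Y,\ V(x)=s\}$. Then*

$$\int_{V(Y)}\frac{ds}{\mu(s)+|s-s_0|}\le\frac N\eta.\tag{6}$$

*The set $D=\{s\in V(Y):\mu(s)\le|s-s_0|\}$ is a union of at most $N$ intervals or points, and*

$$\int_D\frac{ds}{|s-s_0|}\le\frac{2N}\eta.\tag{7}$$

**Proof.** The fibers are compact, so we can select a minimizer $y(s)$ definably. Write $q(s)=q(y(s))$. Except at finitely many $s$,

$$\frac d{ds}G(y(s))=q(s)+(s-s_0)q'(s).$$

By (3),

$$\eta\le|q-\lambda|\le\mu|y'|+|s-s_0||q'|\le(\mu+|s-s_0|)(|y'|+|q'|).$$

The curves $(y,q)$ form a bounded definable family, which proves (6). The sets $D$ also form a definable family, and (7) follows from (6). □

The second lemma joins nearly critical points by short paths, as in Yomdin's quantitative Sard theory [15]. Here the paths must also be monotone in energy.

**Lemma 2.** *For every compact interval $\mathcal I$, the set $\{x\in K:\lambda(x)\in\mathcal I\}$ has a partition into at most $N$ classes with the following property. For $x,y$ in the same class, there is $\ell\in\mathcal I$ such that*

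$$|G(y)-G(x)-\ell\,(V(y)-V(x))|\le N\max\{\rho(x),\rho(y)\}.\tag{8}$$

**Proof.** Decompose

$$\{(V(x),\rho(x),x):x\in K,\ \lambda(x)\in\mathcal I\}$$

into cylindrical cells, with the coordinates in this order. The base of a cell in the $(s,\rho)$-plane is a point, a vertical segment, a graph $\rho=f(s)$, or a band $f(s)<\rho<f_1(s)$, with $f,f_1$ continuous. Cut the $s$-axis at a bounded number of points so that each $f$ is monotone. The resulting cells define the classes.

Take $x,y$ in one class and put $\bar\rho=\max\{\rho(x),\rho(y)\}$. Their base points can be joined within the base by a path on which $s$ is monotone and $\rho\le\bar\rho$. This is immediate for the first three types. In a band, monotonicity gives $f<\bar\rho$ between the two abscissae. We then use the graph of $\min\{\bar\rho,(f+f_1)/2\}$ and two vertical segments.

Successive affine rescalings of the fibers identify the cell with the product of its base and an open cube. Moving linearly in the cube lifts our path to a continuous path from $x$ to $y$. These lifts form a definable family in $K$, so their lengths are at most $N$.

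Along such a path $V$ is monotone and $\lambda\in\mathcal I$. Hence $\int\lambda\,dV=\ell\,(V(y)-V(x))$ for some $\ell\in\mathcal I$. Integrating (3) gives (8). □

### 2.4. Proof of the length bound

The following statement will cover both the flow and its discretization. The curve in it need not be definable. We write $\lambda(s)$ and $\rho(s)$ for the values at $x(s)$.

**Proposition 1.** *Let $V$ be tame on $K$ and satisfy (2). Let $0<\gamma\le1$ and $b\ge1$. Let $x:J\to K$ be a Lipschitz curve on a compact interval, with $V(x(s))=s$ and $\rho(s)>0$. Put $u(s)=G(x(s))$, and suppose that almost everywhere*

$$\lambda(s)+\gamma\le u'(s)\le2,\qquad |x'(s)|\le b/\rho(s).\tag{9}$$

*Then $\int_J ds/\rho(s)\le C(N,b)\gamma^{-6}$.*

**Proof.** Note that $|u'|\le2$ and $|\lambda'|\le b/\rho$. Constants $C$ below depend only on $N$ and $b$.

**(1) Intervals on which $\lambda$ varies little.** Suppose that $\mathcal I=\lambda(J')$ has length at most $\gamma/2$ for a closed subinterval $J'$. By (9), every secant slope of $u$ on $J'$ is at least $\max\mathcal I+\gamma/2$.

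For each class of Lemma 2 that $x(J')$ meets, choose a parameter $s_j\in J'$ in that class at which $\rho$ is at most twice its infimum over those parameters. For any $s\in J'$ in the same class, (8) gives

$$\tfrac\gamma2|s-s_j|\le2N\rho(s).$$

Apply Lemma 1 with center $(s_j,u(s_j))$ and $\eta=\gamma/2$, and call the resulting function $\mu_j$. If $s\ne s_j$, then $x(s)\in Y$, so

$$\frac1{\rho(s)}\le\frac{1+4N/\gamma}{\rho(s)+|s-s_j|}\le\frac{1+4N/\gamma}{\mu_j(s)+|s-s_j|}.$$

Integrating and summing over the classes, we obtain

$$\int_{J'}\frac{ds}{\rho(s)}\le10N^3\gamma^{-2}.\tag{10}$$

**(2) Oscillations of $\lambda$ must cluster.** Put $\eta=\gamma/16$ and fix a level $\ell$. An *excursion* is a closed subinterval on which $\lambda$ equals $\ell+4\eta$ at both ends and takes the value $\ell$ in between. Consider a finite family of excursions $J_i$ with disjoint interiors and lengths $\delta_i$. We will show that it has at most $C\eta^{-3}$ members.

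In $J_i$, the function $\lambda$ crosses both $[\ell,\ell+\eta]$ and $[\ell+3\eta,\ell+4\eta]$. Since $|\lambda'|\le b/\rho$, there are $a_i,a_i'\in J_i$ with

$$\lambda(a_i)\in[\ell,\ell+\eta],\qquad\lambda(a_i')\in[\ell+3\eta,\ell+4\eta],\qquad\rho(a_i),\rho(a_i')\le b\delta_i/\eta.$$

Apply Lemma 2 to these two intervals. The classes of $x(a_i)$ and $x(a_i')$ sort the excursions into at most $N^2$ groups.

Fix a group, let $J_i$ be its shortest member, and let $J_j$ be another member. By (8), there are $\ell_1,\ell_2\in[-1,1]$ with $\ell_2-\ell_1\ge2\eta$ such that

$$|u(a_j)-u(a_i)-\ell_1(a_j-a_i)|\le Nb\delta_j/\eta,$$

$$|u(a_j')-u(a_i')-\ell_2(a_j'-a_i')|\le Nb\delta_j/\eta.$$

Removing the primes changes the second expression by at most $6\delta_j$. Subtraction therefore yields

$$2\eta|a_j-a_i|\le2Nb\delta_j/\eta+6\delta_j.$$

Set $s_0=a_i$, which is interior to $J_i$. Every other member of the group lies on one side of $s_0$ and satisfies

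$$\int_{J_j}\frac{ds}{|s-s_0|}\ge\frac{\delta_j}{|a_j-a_i|+\delta_j}\ge\frac{\eta^2}C.\tag{11}$$

**(3) Each group has few members.** Apply Lemma 1 with center $(s_0,u(s_0))$ and the present $\eta$. For $s\ne s_0$ put

$$q(s)=\frac{u(s)-u(s_0)}{s-s_0},\qquad Q=\operatorname{median}(\lambda-\eta,\ q,\ \lambda+\eta),$$

and let $E=\{s\neq s_0:|q-\lambda|\ge\eta\}$. For $s\in E$ we have $x(s)\in Y$, hence $\mu(s)\le\rho(s)$.

Outside $E$, we have $Q=q$ and

$$(s-s_0)q'=u'-q\ge\gamma-\eta>0.$$

There $Q$ increases as $s$ moves away from $s_0$. Almost everywhere on $E$, we have $Q'=\lambda'$.

Traverse $J_j$ away from $s_0$ until $\lambda$ has fallen from $\ell+4\eta$ to $\ell$. Since $|Q-\lambda|\le\eta$, the function $Q$ falls by at least $2\eta$. It can fall only on $E$, so

$$\int_{J_j\cap E}\frac{ds}{\rho(s)}\ge\frac{2\eta}b.\tag{12}$$

There are two cases.

- If $\rho(s)>|s-s_0|$ throughout $J_j\cap E$, then by (12) this set contributes at least $\eta/b$ to (6). At most $Nb/\eta^2$ members are of this kind.
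- Otherwise $J_j$ meets the set $D$ of Lemma 1. At most $4N$ members contain an endpoint of a component of $D$. The others lie inside $D$, and (7) and (11) bound their number by $C\eta^{-3}$.

Summing over the groups bounds the number of excursions by $C\eta^{-3}$.

**(4) Conclusion.** Mark the levels $k\gamma/4$, $k\in\mathbb Z$. Cut $J$ when $\lambda$ first reaches a marked level, and again whenever it reaches a marked level different from the last one visited. Uniform continuity gives finitely many pieces. On each of them $\lambda$ varies by at most $\gamma/2$.

Every piece except the first and last is a passage between adjacent levels. For a fixed pair of levels, the passages alternate in direction. Each downward passage and the next upward one delimit an excursion, and these excursions have disjoint interiors.

There are $O(1/\gamma)$ pairs of levels in $[-1,1]$, so there are at most $C\gamma^{-4}$ pieces. Applying (10) to each piece proves the proposition. □

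**Proof of Theorem 1.** Assume (2), so that the gap satisfies $\gamma\le2$. A nonstationary trajectory has $w\ne0$ by uniqueness of solutions. Parametrize any compact arc of it by $s=V$. By (4) and (5),

$$\rho>0,\qquad\lambda+\gamma\le u'\le1,\qquad|x'|=1/|w|\le2/\rho.$$

Proposition 1, with $\gamma/2$ and $b=2$, bounds the length independently of the arc. Undoing the normalization gives parts 1 and 2.

In part 3, finite length gives a limit. The gap there is at least $\gamma$, so $w$ is continuous at the limit and must vanish there. □

## 3. Computational cost

Consider the iteration

$$x^{(k+1)}=x^{(k)}-hB_kw(x^{(k)}),\tag{13}$$

where $B_k$ is symmetric, commutes with $H(x^{(k)})$, and has spectrum in $[1,b]$. The choice $B_k=I$ takes one steepest descent step for the hyperplane subproblem of [1, Appendix A.3]. Each such step costs one force calculation and one min-mode calculation.

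For small $h$, decrease of the energy bounds $\sum_k|w(x^{(k)})|^2$. This gives $O(\varepsilon^{-2})$ steps to reach the tolerance $\varepsilon$. Proposition 1 bounds the sum without the square.

**Theorem 2.** *Let $V$ be tame on a closed ball $K$. There are $c,C>0$, depending only on $V,K,b$, with the following property. If $0<h\le c\gamma$ and the iterates $x^{(0)},\dots,x^{(n)}$ lie in $K$ and have gap $\gamma$, then*

$$\sum_{k<n}|w(x^{(k)})|\le\frac C{h\gamma^6}.$$

*In particular, at most $C/(h\gamma^6\varepsilon)$ of these steps have $|w(x^{(k)})|>\varepsilon$. If the hypotheses hold for all $n$, the iterates converge to a point of the valley.*

**Proof.** Assume (2) and discard stationary steps. Write $w=w(x^{(k)})$ and $p=B_kw$. Since $B_k$ commutes with the Hessian, $p$ is orthogonal to the min-mode, and

$$\langle w,p\rangle\ge\frac{|p|^2}b\ge\frac{|w||p|}b,\qquad R_k:=\frac{\langle H(x^{(k)})w,p\rangle}{\langle w,p\rangle}\in[\lambda_2(x^{(k)}),1].$$

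The functions $g$, $Hg$, $\lambda$ and $\rho$ are Lipschitz on $K$. For $x$ on the segment from $x^{(k)}$ to $x^{(k+1)}$, it follows that

$$\langle g(x),p\rangle=(1+O(h))\langle w,p\rangle,\qquad\langle\nabla G(x),p\rangle=(R_k+O(h))\langle w,p\rangle,$$

$$\lambda(x)=\lambda(x^{(k)})+O(h),\qquad\rho(x)=\rho(x^{(k)})+O(h|w|).$$

The implied constants depend only on $V,K,b$.

For small $c$, the energy therefore decreases strictly along the segment, and (4) gives $0<\rho\le3|w|$. In the energy parametrization,

$$\lambda+\gamma/2\le u'\le2,\qquad|x'|\le2b/|w|\le6b/\rho.$$

Proposition 1 bounds the length of the whole polygon by $C\gamma^{-6}$. That length is at least $h\sum_{k<n}|w(x^{(k)})|$. The remaining assertions follow. □

## 4. Examples

We now show that the dependence on the gap is necessary.

**Theorem 3.** *The following examples exist in $\mathbb R^8$.*

1. *For all small $\gamma>0$, there is a polynomial, with degree and coefficients bounded independently of $\gamma$, for which (1) has a trajectory in $\{|x|\le2\}$ with gap $\gamma$ and length at least $c\gamma^{-1/2}$.*
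2. *There is a polynomial for which (1) has a bounded trajectory with a simple min-mode at every time and a circle as its limit set.*

Both examples come from prescribing the gradient and Hessian along a torus, so that the torus is invariant under (1).

### 4.1. A potential with an invariant torus

Write points of $\mathbb R^8$ as $(z,y,\xi)\in\mathbb C^2\times\mathbb C\times\mathbb C$, with the real inner product. Let $S$ be the torus

$$z=e^{i\theta}(\cos r,\sin r),\qquad y=e^{6ir}/6,\qquad\xi=0.$$

With $z_r=\partial_rz$, the vectors $z,iz,z_r,iz_r$ are orthonormal. The tangent vectors

$$X_\theta=(iz,0,0),\qquad X_r=(z_r,ie^{6ir},0)$$

are orthogonal, with squared lengths $1$ and $2$.

Put $\zeta=|z_1|^2-|z_2|^2+2i\operatorname{Re}(\bar z_1z_2)$, so that $\zeta=e^{2ir}$ on $S$. Consider the six real polynomials

$$\tfrac12(|z|^2-1),\quad\operatorname{Im}(\bar z_1z_2),\quad\operatorname{Re}(\bar\zeta^3y)-\tfrac16,\quad\operatorname{Im}(\bar\zeta^3y),\quad\operatorname{Re}\xi,\quad\operatorname{Im}\xi.$$

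They vanish on $S$ and have independent gradients there. Shifts of $\theta$ and $r$ extend to orthogonal maps preserving these polynomials, so the Gram matrix of the gradients is constant on $S$. Constant linear combinations therefore give polynomials $f_0,\dots,f_5$ whose gradients $\nu_j$ form an orthonormal normal frame, with $\nu_0=(z,0,0)$.

We take

$$V=\operatorname{Im}y+\sum_jb_jf_j+\sum_{j,k}b_{jk}f_jf_k,\tag{14}$$

where $b_j,b_{jk}$ are real polynomials in $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. On $S$, the components of $g$ and $H$ in the frame $X_\theta,X_r,\nu_j$ are trigonometric polynomials in $2r$. By choosing first $b_j$ and then $b_{jk}$, we can prescribe any such polynomials for $\langle g,\nu_j\rangle$ and for the symmetric block $\langle H\nu_j,\nu_k\rangle$.

Let $a$ be either a constant or the function $a=r$. Write $\sigma=\sin a$, $\chi=\cos a$ and $n=\cos6r$. On $S$, prescribe

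$$g=\big(-3z+\sqrt2\,\sigma\chi\,iz_r,\ i,\ \varphi(r)\big).\tag{15}$$

Its tangential components are $\langle g,X_\theta\rangle=0$ and $\langle g,X_r\rangle=n$, as required by $V|_S=(\sin6r)/6$.

We choose $\varphi$ so that $G=5+\sigma^2\chi^2+|\varphi|^2/2$ satisfies

$$\frac{dG}{dr}=n\big(2\sigma^4-\tfrac12\sigma^2-3\big).\tag{16}$$

The bracket has frequencies at most $4$, so the right side has mean zero. With a large constant of integration, (16) prescribes $|\varphi|^2$ as a positive trigonometric polynomial in $2r$. By the Fejér–Riesz theorem, such a function is the squared modulus of a polynomial in $e^{2ir}$ of the same degree. This supplies $\varphi$.

Define on $S$

$$W=\tfrac n2\big(\sigma^2X_r+\sqrt2\,\sigma\chi X_\theta\big),\qquad p=g-W,\qquad M=H+(3+\sigma^2)I.$$

Since $\langle g,W\rangle=|W|^2=n^2\sigma^2/2$, we have $p\perp W$. It remains to make $p$ the min-mode direction.

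Differentiating (15) along $S$ gives

$$MX_\theta=(\sigma^2iz-\sqrt2\,\sigma\chi z_r,\,0,\,0),\qquad\langle MX_r,X_r\rangle=3+2\sigma^2.\tag{17}$$

Hence $\langle MX_\theta,p\rangle=0$. By (16), also

$$\langle MX_r,p\rangle=\frac{dG}{dr}+(3+\sigma^2)n-\tfrac n2\sigma^2(1+4\sigma^2)=0.$$

Set $\langle M\nu_j,\nu_k\rangle=A\delta_{jk}$ for $1\le j,k\le5$. Because $\langle p,\nu_0\rangle=-3$, the equations $\langle M\nu_j,p\rangle=0$ determine first $\langle M\nu_j,\nu_0\rangle$ for $j\ge1$, and then $\langle M\nu_0,\nu_0\rangle$. These entries are trigonometric polynomials in $2r$, so (14) realizes them. Now $Mp=0$.

Where $\sigma\ne0$, use the basis $X_\theta/\sigma,X_r,\nu_1,\dots,\nu_5$ of $\nu_0^\perp$. By (17), the quadratic form of $M$ has leading block

$$\begin{pmatrix}1&-\sqrt2\chi\\-\sqrt2\chi&3+2\sigma^2\end{pmatrix},$$

with determinant $1+4\sigma^2\ge1$. The off-diagonal block is bounded uniformly in $r$ and $a$, and does not depend on $A$. A fixed large $A$ thus gives $M\ge c\sigma^2$ as a form on $\nu_0^\perp$.

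Since $p\notin\nu_0^\perp$ and $Mp=0$, the min-max principle shows that, wherever $\sigma\neq0$,

$$\lambda=-3-\sigma^2,\qquad v=p/|p|,\qquad\lambda_2-\lambda\ge c\sigma^2,\qquad w=W.$$

In particular, (1) is tangent to $S$ and becomes

$$\dot r=-\tfrac12\cos6r\,\sin^2a,\qquad\dot\theta=-\tfrac1{\sqrt2}\cos6r\,\sin a\cos a.\tag{18}$$

### 4.2. Long and nonconvergent trajectories

**Proof of Theorem 3.** Start at $r=\pi/24$. By (18), $d\theta/dr=\sqrt2\cot a$.

For part 1, let $a>0$ be a small constant. The degrees and coefficients in (14) can be bounded independently of $a$, and the gap is at least $\gamma=c\sin^2a$. The trajectory reaches $r=0$ after a length of at least $(\sqrt2\pi/24)\cot a$, which is of order $\gamma^{-1/2}$.

For part 2, let $a=r$. Then $r(t)$ stays positive and decreases to zero, so the min-mode is always simple. Moreover,

$$\theta(t)=\sqrt2\log\sin r(t)+\text{const}\longrightarrow-\infty.$$

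The limit set is the whole circle $r=0$. □

## 5. Summary

For a tame potential on a compact set, the projected dynamics travels a uniformly bounded distance as long as the min-mode keeps a gap $\gamma$. The bound requires no nondegeneracy of the valley, and it gives an $O(1/\varepsilon)$ step count for the small-step scheme.

For polynomials of bounded degree, the bound is polynomial in $1/\gamma$, and a power of $1/\gamma$ is necessary. The best exponent valid for all dimensions and degrees lies between $1/2$ and $6$; we have not determined it. Our results do not cover undamped exact minimization on the hyperplanes, and they do not assert that the valley branch reached contains a transition state.

## Appendix A. Convergence in Hilbert spaces

The IMF is formulated in [1] on a Hilbert space. The constants in Section 2 depend on the dimension, but the slope comparison still gives convergence of individual trajectories.

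We use the Łojasiewicz–Simon inequality [16]: if an analytic function $F$ on an open subset of a Hilbert space has a Fredholm Hessian at a critical point $y_*$, then $|F-F(y_*)|^\vartheta\le C|\nabla F|$ near $y_*$ for some $\vartheta\in(0,1)$. The same inequality is trivial near a noncritical point.

**Theorem 4.** *Let $V$ be analytic on an open subset $U$ of an infinite-dimensional real Hilbert space, with $H(x)-I$ compact for every $x$. Suppose that a trajectory of (1) stays in a compact subset of $U$ for all $t\ge0$. Suppose also that along it the bottom $\lambda$ of the spectrum is a simple eigenvalue, at distance at least $\gamma>0$ from the rest. Then the trajectory has finite length and converges to a point of the valley.*

**Proof.** Assume that the trajectory is nonstationary. By (5), $V$ decreases to a limit $V_\infty$ and $|\dot G|\le C|\dot V|$, so $G$ has a limit $G_\infty$. Write $s=V-V_\infty>0$.

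Let $\lambda_*=\liminf_{t\to\infty}\lambda(x(t))$, and choose a limit point $x_*$ with $\lambda(x_*)=\lambda_*$. Integrating (5) from $t$ to infinity gives, for large $t$,

$$G-G_\infty\ge(\lambda_*+\tfrac34\gamma)s.\tag{19}$$

Consider the analytic function

$$F(x,\ell)=G(x)-G_\infty-\ell\,(V(x)-V_\infty).$$

It vanishes at $(x_*,\lambda_*)$, where its Hessian in $x$ is $H^2-\lambda_*H+DH[g]$. The operator $DH[g]$ is a norm limit of compact difference quotients. Thus this Hessian equals $(1-\lambda_*)I$ plus a compact operator. Since $1$ is in the essential spectrum of $H$, we have $\lambda_*\le1-\gamma$. The full Hessian of $F$ is therefore Fredholm.

On a small ball about $x_*$ we have $\lambda\le\lambda_*+\gamma/4$. At late times in this ball, (19) gives $F(x,\lambda)\ge\gamma s/2$, while

$$\nabla F(x,\lambda)=\big((H-\lambda)w,\,-s\big).$$

Hence $s^\vartheta\le C(|w|+s)$. Since $s\to0$, the last term can be absorbed, and

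$$-\frac d{dt}s^{1-\vartheta}=(1-\vartheta)s^{-\vartheta}|w|^2\ge c|\dot x|.$$

Choose a late time at which $x$ is very close to $x_*$ and $s$ is very small. The last inequality prevents the trajectory from leaving the ball and bounds its remaining length. It therefore converges to $x_*$, where $w=0$ by continuity. □
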